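# Length-Dependent Context-Free Grammars Generate Every Semilinear Subset of $a^*b^*c^*$

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a length-dependent context-free grammar each rule comes with a set of numbers and may be applied only if the length of the subword it generates lies in this set. These grammars were introduced, in stochastic form, for RNA secondary structure prediction. We show that with suitable decidable length sets they generate $\{a^nb^nc^n\}$ and, more generally, every semilinear subset of $a^*b^*c^*$. We also show that no choice of length sets gives $\{a^nb^mc^nd^m\}$, the pattern of the simplest pseudoknot. Thus they generate all semilinear languages with $k$ blocks of letters if and only if $k\le 3$, while for ordinary context-free grammars the bound is $2$. The positive result combines arithmetic versions of two constructions from extremal graph theory.

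**Keywords:** context-free grammar; length-dependency; semilinear set; induced matching; pseudoknot

## 1. Introduction

Context-free grammars describe the nested base pairs of an RNA molecule and can be parsed in cubic time. This has made their stochastic version a standard tool for predicting secondary structures (e.g., [1]). Since a molecule folds while it is still being transcribed, the distance between two bases influences whether they pair. Weinberg and Nebel [2] therefore let the probability of a rule vary with the length of the generated subword. Distance-dependent weights have also been used in thermodynamic prediction ([3]).

If some of these probabilities are zero, the generated language need not be context-free. Weinberg and Nebel give the example $\{a^{n^2}\}$ and ask for the properties of the new class of languages. Weinberg's thesis [4] lets rules depend on positions as well and studies the resulting hierarchy, its closure properties and its decision problems. Its motivation is to extend the context-free languages without giving up cubic parsing.

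The usual test for such an extension is whether it can enforce linear relations between several blocks of a word. Context-free grammars generate all semilinear subsets of $a^*b^*$ ([5]), but not $\{a^nb^nc^n\}$. Lengths alone do not appear to help. A rule sees the length of its own subword, but neither its position nor the way the length is divided. It cannot even be made to cut all even lengths exactly in half: by van der Waerden's theorem, some three lengths $n-d$, $n$, $n+d$ are available to the same intermediate symbols.

We show that lengths nevertheless suffice for every semilinear relation between three blocks (Theorem 7), and that this fails for four blocks (Theorem 8). We are not aware of an earlier construction from lengths alone even for $\{a^nb^nc^n\}$. Our length sets are decidable but not periodic.

The construction cuts a number of size $M$ into two approximate halves, in such a way that conditions on the three individual numbers make the cut unique. For this we combine the geometric argument of Fox and Loh [6], a colouring step as in Alon, Moitra and Sudakov [7], and complementary supports as in Cohn, Kleinberg, Szegedy and Umans [8]. Each half determines the original number up to $M^{O(1/\log\log M)}$ possibilities.

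The remaining error is repaired using the induced matchings of Fischer et al. [9] (see also [10]). One rule based on them can choose correctly among $M^{\Omega(1/\log\log M)}$ corrections. As the two exponents agree up to a constant factor, finitely many rules suffice. The repair borrows digits and restores them afterwards, an idea familiar from catalytic computation ([11]).

Section 2 contains the definitions. Sections 3–5 develop three tools, which are combined in Section 6. Pseudoknots are treated in Section 7.

## 2. Formal Definitions

Intervals are intervals of integers, and $0\in\mathbb N$. As in [2], the *length* of a rule application is the length of the subword generated from it.

**Definition 1.** A *length-dependent context-free grammar* consists of a context-free grammar and a set $\Lambda(r)\subseteq\mathbb N$ for each rule $r$. It generates the words having a parse tree in which the length of every application of every rule $r$ lies in $\Lambda(r)$. The set of these words is called an *LCFL*.

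**Note 1.** The nonempty LCFLs are the supports of the stochastic grammars of [2]. In one direction, $\Lambda(r)$ is the set of lengths at which $r$ has positive probability. In the other, we divide the probability evenly among the rules that start an admissible tree of the given length. Once the length sets are tabulated, parsing takes cubic time ([2]).

All finite languages and all languages over one letter are LCFLs. The textbook constructions give closure under:

- union, concatenation and reversal;
- intersection with regular languages and letter-to-letter transductions;
- the operation $L\mapsto\{u^twu'^t\mid w\in L,\ t\in\mathbb N\}$.

A chain rule restricts any symbol to any set of lengths.

We identify $a^ib^jc^k$ with the vector $(i,j,k)$. For $w=(w_a,w_b,w_c)\in\mathbb Z^3$ we call $|w|=w_a+w_b+w_c$ the length of $w$, and we put $\delta=(1,0,-1)$.

**Definition 2.** A subset of $\mathbb N^k$ is *linear* if it has the form $v_0+\mathbb Nv_1+\dots+\mathbb Nv_r$ with $v_i\in\mathbb N^k$. The vectors $v_1,\dots,v_r$ are its *periods*. A *semilinear* set is a finite union of linear sets.

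We will work on one order of magnitude at a time and allow negative exponents, which are made positive by an offset. Fix a base $B\ge2$. The numbers $M=B^D$, $D\ge1$, are called *scales*.

**Definition 3.** Let $\emptyset\ne\Sigma\subseteq\{a,b,c\}$. A *family* $K$ over $\Sigma$ assigns to each scale $M$ a set $K_M\subseteq\mathbb Z^\Sigma\subseteq\mathbb Z^3$ of vectors with entries of size $O(M)$. It is *feasible* if there is a constant $C$ such that
$$\bigcup_{M\in\mathcal M}(o_M+K_M)$$
is an LCFL for every set $\mathcal M$ of scales and all *offsets* $o_M\in\mathbb Z^\Sigma$ whose entries are at least $CM$ and are $O(M)$.

Unless stated otherwise, $\Sigma=\{a,b,c\}$. In proving that such a union is an LCFL we may discard finitely many scales and divide the others into finitely many groups. Hence we always assume that all scales are large and that the ratio of any two exceeds a large constant, which may depend on the offsets. The letter $C$ stands for sufficiently large constants that do not depend on the offsets.

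**Lemma 1.**

1. Every family over one letter is feasible. Feasibility is preserved by finite unions, by translating each $K_M$ by a vector of size $O(M)$, and by restricting each $K_M$ to a set of lengths.
2. Let $K$ and $K'$ be feasible over $\Sigma$ and $\Sigma'$, where no letter of $\Sigma$ comes after a letter of $\Sigma'$. Then $K+K'$ is feasible over $\Sigma\cup\Sigma'$.
3. Let $w_1,\dots,w_k\in\mathbb N^3\setminus\{0\}$ each have a zero entry. There is a feasible family $K$ with
$$\sum_i[0,M]w_i\subseteq K_M\subseteq\sum_i[0,CM]w_i .$$
For this family the union in Definition 3 is an LCFL for all offsets in $\mathbb N^3$ of size $O(M)$ whose $b$-entry is at least $CM$.

*Proof.* Part 1 follows from the closure properties, as words of different scales have different lengths.

For part 2 write $o_M=o'_M+o''_M$ with offsets over $\Sigma$ and $\Sigma'$, dividing the entry of a shared letter evenly. Concatenate the two languages and keep only the lengths occurring in some $o_M+K_M+K'_M$. Consider a word with such a length. Neither of its factors comes from a larger scale, since it would be too long. A factor from a smaller scale has length at most $M$. If $C$ is large compared with the lengths in $K_M/M$ and $K'_M/M$, the other factor cannot make up for this. So both factors come from scale $M$. We call this the *scale argument*. It applies equally to three factors.

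For part 3 suppose that $\bigcup L_M$ is generated from the axiom $S$, and that the lengths of $L_M$ lie in an interval $J_M$ with endpoints $\Theta(M)$. Add a new axiom $X$ with rules $X\to S$ and $X\to uXu'$, the second being allowed on $\bigcup J_M$. The intervals are far apart, so we obtain exactly the words $u^twu'^t$ with $w\in L_M$ and length in $J_M$. Call this *pumping*.

Cut $o_M$ in the middle of its $b$-block into $o'_M\in a^*b^*$ and $o''_M\in b^*c^*$. The words $o'_M$ arise from their $b$-blocks by pumping $a$ and restricting the length. Pump them successively with the $w_i$ that contain no $c$, each time extending $J_M$ by $M|w_i|$. Treat $o''_M$ in the same way with those remaining $w_i$ that contain no $a$. Concatenate, using the scale argument, and pump with the rest of the $w_i$, which contain no $b$. □

## 3. Generating Sparse Families

We call a set depending on $M=B^D$ *negligible* if it has $O(M/D^{12})$ elements. In a negligible set of words, each word can be given its own sequence of lengths that spells out its exponents.

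**Lemma 2.** Let $K$ be a family over $\Sigma$ such that $K_M$ is negligible and has at most one vector of each length. Then $K$ is feasible. If $\Sigma=\{a,b,c\}$ and $2^r=O(M)$, where $r=r(M)$, then $K+[0,2^r)\delta$ is feasible as well.

*Proof.* After renaming letters we may assume $a\in\Sigma$. Call the elements of $o_M+K_M$ *basic words*. Up to translation we have to generate all $w-k\delta$ with $w$ basic and $0\le k<2^r$. The case $r=0$ gives the first claim.

*Stages.* The exponent of $b$ in a basic word is a number common to the whole scale plus a nonnegative number of size $O(M)$. The same holds for $c$. Expanding these numbers and $k$ in binary, we obtain $J=O(D)$ *stages*. Stage $i$ consists of a letter and a power of two $\pi_i$, and the $c$-stages come first.

For each basic word $w$, every stage is mandatory, optional or forbidden. The $b$'s and $c$'s of the words $w-k\delta$ are obtained by using the mandatory stages and any of the optional ones. The powers that are not mandatory add up to $O(M)$, with a constant independent of the offsets.

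*Trails.* Let $\Pi$ consist of $0$ and the powers of two up to the greatest word length of the scale. Greedily divide the basic words of the scale into $O(D^2)$ classes such that no two lengths in a class differ by an element of $\Pi-\Pi$.

Put $n=\lceil2\log_2M\rceil$ and make $3n$ *copies* of each class. Each copy receives independent uniform random integers
$$s_0\in[M,2M),\qquad s_1,\dots,s_J\in[M/D^2,2M/D^2).$$
The *trail* of a basic word of length $z$ in a copy of its class has the *nodes*
$$z_0=z-s_0,\qquad z_i=z_{i-1}-s_i-\pi_i\quad(1\le i\le J).$$
For large $C$ all nodes are at least $M$. Node $z_i$ has type $X(i)$, where $X(0)=X_0$, and $X(i)$ is $X_1$ or $X_2$ according to the parity of $i>0$.

We will select one trail for each basic word. The grammar has the following auxiliary symbols, where the variables range over all copies of all scales:

- $A_0$ generates the words $a^{s_0}$.
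- $A$ generates the words $a^{s_i}$ and $a^{s_i+\pi_i}$ for $i\ge1$.
- $P_b$ and $P_c$ generate the blocks of $b$'s and of $c$'s whose length is a power of two.

The rule $S\to A_0X_0$ is allowed at the lengths of basic words. At a node $z_{i-1}$ of a selected trail we allow $X(i-1)\to AX(i)$ unless stage $i$ is mandatory. We allow $X(i-1)\to AX(i)P_x$, with $x$ the letter of the stage, unless it is forbidden. At $z_J$ we allow $X(J)$ to generate $a^{z_J}$. Following the trails produces exactly the desired words.

*Collisions.* Fix a trail $(z_i)$ and consider the equations
$$z'-t=z_0\qquad\text{and}\qquad z_i-t-\pi=z'_{i'}\quad(i<J).\tag{1}$$
In the first, $z'$ is the length of a basic word and $t$ is a length generated by $A_0$. In the second, $t$ is a length generated by $A$, $\pi\in\Pi$, and $z'_{i'}$ is a node of type $X(i+1)$ of any trail. These are linear equations in the random variables. A true equation in which a variable of the fixed trail's copy has nonzero coefficient is a *collision* of that trail.

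Every other true equation describes an intended step. In the first case, cancellation forces $t=s_0$ and $z'=z$. In the second, $s_0$ cancels only if both trails belong to the same copy. The types exclude $i'=i$, so $i'=i+1$ and $t\in\{s_{i+1},s_{i+1}+\pi_{i+1}\}$. The lengths of the two basic words then differ by an element of $\Pi-\Pi$. Hence the words coincide, and $(t,\pi)$ is $(s_{i+1},\pi_{i+1})$ or $(s_{i+1}+\pi_{i+1},0)$.

Suppose that the selected trails have no collisions. Then distinct selected nodes of one type have distinct values, for otherwise the step into one of them would give an unintended solution of (1). By induction from the root, every derivation follows a single trail. It remains to find a trail without collisions for every basic word.

We count the equations (1) that can be true for a fixed trail. They involve only words and nodes of scales at most $M$, since nodes of a scale $M'$ are at least $M'$. The same bound holds for $z'-t\ge0$ if $z'$ has scale $M'$. This leaves $O(M/D^{10})$ choices of $z'$ or $z'_{i'}$. The number $t$ comes from a scale at most $B^{2D}$, and each of these has $O(D^4)$ variables, so there are $O(D^5)$ choices of $t$. There are $O(D)$ choices each for $i$ and $\pi$. Altogether there are $O(M/D^3)$ equations.

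Suppose that all $3n$ trails of a basic word have collisions. Pick a collision of the first. Then pick one of the first trail whose copy has not yet occurred in a picked equation, and so on. An equation involves at most three copies, so we obtain $n$ equations, each containing a variable absent from the earlier ones. A fixed sequence of this kind holds with probability at most $(O(D^2/M))^n$. Thus the word fails with probability at most $(O(1/D))^n\le M^{-2}$. The expected number of failing words is at most $\sum_M1/M<1$. □

**Note 2.** For computable $K$, scales and offsets, the length sets can be chosen decidable. Each failure depends on finitely many variables, and a scale none of whose variables has been fixed contributes at most $1/M$ to the conditional expectation. This expectation can therefore be computed to any precision. We fix the variables one by one, keeping it below $1$.

## 4. Adding an Outer Period

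Pumping adds a period $(e_a,0,e_c)$ with nonnegative entries. We now allow negative entries, provided that the period changes the length.

**Lemma 3.** Let $K$ be feasible and let $e=(e_a,0,e_c)\in\mathbb Z^3$ with $|e|\ne0$. There is a feasible family $K'$ with
$$K_M+[0,M]e\subseteq K'_M\subseteq K_M+[0,CM]e.$$

*Proof.* By Lemma 1(1) we may assume that the entries of $e$ are even and that all lengths in $K$ are odd multiples of $\lambda=|e|$. For the same reason it suffices to obtain the left inclusion for the even coefficients in $[4,M]$. Let $\operatorname{val}$ denote the $2$-adic valuation, $\nu=\operatorname{val}(\lambda)\ge1$ and $r=\lceil\log_2M\rceil$.

Regard a nonzero integer $\xi$ as a node of *level* $\operatorname{val}(\xi)$ in a binary forest. A node $\xi$ of level $i+1$ has the children $\xi\pm2^i$, and the leaves are the odd numbers. A *route* starts at a leaf and *climbs* to a node of level between $1$ and $r$. It then *crosses* to a child of the next smaller node of that level and *descends* to a leaf.

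The start of a route exceeds its end by a number in $(0,2^{r+2})$. Conversely, two leaves at a distance in $[4,M]$ have adjacent ancestors on some level between $1$ and $r$, so they are joined by a route. It thus suffices to generate the vectors $w+(\xi'-\xi)e$, where $w\in K_M$, $|w|=\lambda\xi$, and a route leads from $\xi'$ to $\xi$.

Each move joins a *lower* node $\xi$ of level $i$ with an *upper* node $\xi+k2^i$ of level $i+1$. Here $k\in\{3,5\}$ for a crossing and $k=\pm1$ otherwise. The kind of move and the lower node determine $k$.

Choose $g=(g_a,0,g_c)$ with odd entries greater than the absolute values of $e_a$ and $e_c$, such that $2^{\nu+1}$ divides $|g|$. Let $P$ be $2^r$ times a large constant power of two. Given the offset $o$, choose $t\in[P,2P)$ such that $P$ divides the length of $o'=o+g-(t,0,0)$, and put $o''=o'-(P,0,P)$. To a node $\xi$ of level $i$ on one of our routes we attach the vector
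$$o'+\xi e-2^ig\ \text{ before the crossing},\qquad o''+\xi e+2^ig\ \text{ after it}.$$
The node is represented by the length of this vector. That length has valuation $\nu+i$. On either side of the crossing it determines $M$, then $i$, and then $\xi$.

The derivation starts at length $|o+\xi'e|$ and first produces $a^t$. Each move produces the difference of the two attached vectors, as $a$'s on the left and $c$'s on the right. For climbing, crossing and descending these differences are
$$2^i(g-ke),\qquad (P,0,P)+2^i(ke-3g),\qquad 2^i(g+ke),\tag{2}$$
all of which are nonnegative. At the final leaf we generate a word $o''+g+w$, using the feasibility of $K$. The sum telescopes to $o+w+(\xi'-\xi)e$.

To realise this with finitely many rules, let the intermediate symbols record the side of the crossing and the level modulo $\nu+2$. For each kind of move, each $k$ and each residue $\iota$ we use one rule $X\to YX'Z$. Its lower node is restricted to represented nodes of level $\equiv\iota$ for which $k$ is correct. Its upper node is restricted to represented nodes of level $\equiv\iota+1$.

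Let $(\alpha,0,\gamma)$ be the vector multiplying $2^i$ in (2). Then $Y$ generates $a^{\alpha2^p}$ and $Z$ generates $c^{\gamma2^q}$ for all $p,q\equiv\iota$. For a crossing we require $p,q<r$ and add $P$ to both exponents. For the first step and for crossings, the scale argument shows that all parts belong to the same scale.

Consider an application whose lower and upper nodes have levels $i$ and $i'$. Since $i\ne i'$, the difference of their lengths has valuation $\nu+\min(i,i')$. This is congruent to $\iota+\nu$ or $\iota+\nu+1$, and so not to $\iota$.

On the other hand, $\alpha$ and $\gamma$ are odd and $\operatorname{val}(\alpha+\gamma)=\nu$. If $p\ne q$, then $\alpha2^p+\gamma2^q$ has valuation $\min(p,q)\equiv\iota$, which is impossible. So $p=q=\min(i,i')$, and the residues give $p=i$. The term $2P$ of a crossing does not affect these valuations. Hence every application is the intended move for its lower node. □

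## 5. Generating a Ray

In this section $v\in\mathbb N^3$ has three positive entries, $l=|v|$, and $B$ is a multiple of $24l$. We generate the vectors $mv$ for $m\in[0,M)$, together with the period $\pm\delta$ that Lemma 3 leaves out. The $i$-th digit of an integer $z$ is $\lfloor z/B^i\rfloor\bmod B$, and $m$ is written with $D$ digits.

For large $n$, an $n$-element set has a collection of at least $2^{n/100}$ subsets with
$$|S\setminus S'|\ge n/8\qquad\text{for all distinct members }S,S'.\tag{3}$$
Indeed, by Hoeffding's inequality [12] two random subsets violate (3) with probability at most $e^{-n/32}$. We fix such a collection for each $n$ and call its members *code sets*.

### 5.1. Exchanging Outer Letters

**Lemma 4.** Let $p=O(D/\log D)$. There is a negligible set $E\subseteq[0,M)$ with the following property. Suppose that $f:[0,M)\to\mathbb Z$ depends only on the leading $p$ digits and that its values are multiples of $lB^{D-p}$ of size $O(M)$. If $K$ is feasible and all its lengths have the form $lm$ with $m\in[0,M)\setminus E$, then the family
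$$\{w+f(|w|/l)\,\delta\mid w\in K_M\}$$
is feasible.

*Proof.* Call a pair of maps $\varphi,\psi:\Omega\to\mathbb Z$ of size $O(M)$ *rigid* if, for $m,m',m''\in\Omega$,
$$\varphi(m)+\psi(m')-\varphi(m')=\psi(m'')\quad\text{implies}\quad m''=m.\tag{4}$$
This condition is symmetric in $\varphi$ and $\psi$ and makes both injective.

Take a feasible family with lengths in $l\varphi(\Omega)$. Add to it the one-letter family of all numbers $l(\psi(m')-\varphi(m'))$, over $a$ or over $c$, and restrict to the lengths $l\psi(\Omega)$. The result is feasible by Lemma 1. By (4), each vector of length $l\varphi(m)$ has received exactly $l(\psi(m)-\varphi(m))$ letters. Taking unions, we can do the same if $\Omega$ splits into $O(1)$ parts on which the pair is rigid. We then call the pair a *step*.

Put $\beta=\lceil13\log_BD\rceil$ and $n=\lfloor D/2\beta\rfloor$. Divide the digits as follows:

- The lowest $n\beta$ digits form $n$ *counters* of $\beta$ digits each.
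- The digits $D-p,\dots,D-1$ form the register $U$.
- The digits in between form the *middle field*. Its lowest $p$ digits form the register $V$.

Let $E$ contain those $m$ for which a counter has its greatest value or the middle field is within $3B^p$ of its greatest value. This set is negligible. Starting from $m\in\Omega=[0,M)\setminus E$ we make four moves, in which $U$ and $V$ denote the current contents:

1. Add $UB^{n\beta}$.
2. Subtract $VB^{D-p}$.
3. Add $UB^{n\beta}$.
4. Add $f(m)/l$.

After move 3, the register $V$ holds the original content of $U$. So the amount of each move is a function of a *control register*, which is $U$ in moves 1 and 3 and $V$ in moves 2 and 4.

Since $p=O(n)$, we can cut the digits of each amount into $O(1)$ groups so that each partial move has at most $2^{n/100}$ possible amounts. None of these amounts changes the counters or the control register, even if it is applied to the wrong $m$. For moves 1 and 3 this follows from the definition of $E$. In particular, each partial move is injective.

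Consider a partial move from $\varphi(m)$ to $\varphi(m)+\eta(m)$. Assign distinct code sets $S_\eta$ of counters to the possible amounts $\eta$. Let $\psi(m)$ arise from $\varphi(m)+\eta(m)$ by increasing each counter in $S_{\eta(m)}$ by one. We claim that $(\varphi,\psi)$ is a step.

Let $\sigma(m)$ be the sum of the counters of $m$ in $S_{\eta(m)}$. Divide $\Omega$ into $16$ parts according to $\lfloor 8(\sigma(m)\bmod2n)/n\rfloor$, and suppose the equation in (4) holds within one part. The control register shows that $\eta(m'')=\eta(m)$. Summing the counters in $S_{\eta(m)}$ on both sides gives
$$\sigma(m)-\sigma(m'')=|S_{\eta(m)}\setminus S_{\eta(m')}|.$$
If $\eta(m')\ne\eta(m)$, this lies between $n/8$ and $n$, which is impossible within one part. So all three amounts agree, whence $\varphi(m)=\varphi(m'')$ and $m=m''$.

The same argument shows that $(\varphi+\eta,\psi)$ is a step. Each partial move therefore consists of two steps.

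Now perform moves 1–4 and undo them in reverse order. Use the letter $a$ while performing move 4 and the letter $c$ in all other steps. The number of $a$'s changes by $f(m)$ and the length is restored, so $f(m)\delta$ has been added. □

### 5.2. Cutting a Number Uniquely

Put $\rho=\lfloor(\log_BD)/10\rfloor$ and $R=B^\rho$. We now divide the $D$ digits differently. From the top there are a field $G_1$ of $n_1$ digits, a field $G_2$ of $n_2$ digits, and a field $F$ of $\rho d$ digits, which we read as $d$ digits in base $R$. We choose
$$d=\Theta(D/\log D),\qquad n_2=800d,\qquad 100\,n_2\log_2B\le n_1=O(d).$$
Put $h_0=d-\lceil\sqrt d\,\rceil$. Lemma 4 will be used with $p=D-\rho h_0+1$, for which $lB^{D-p}$ divides $R^{h_0}$.

For $\tau\in[0,M)$ let $\kappa\in\mathbb Z^d$ be the vector of digits of its field $F$. Put $u=\lfloor\kappa/2\rfloor$ and $u'=\lceil\kappa/2\rceil$ componentwise. We write $\|\cdot\|$ for the Euclidean norm.

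**Definition 4.** Let $h\in[0,h_0]$. A multiple $\tau\in[0,M)$ of $R^h$ is *$h$-regular* if:

- in each field $G_i$ fewer than $n_i/8$ of its digits are $0$ or $1$, and
- each of $\|\kappa\|^2$, $\|u\|^2$, $\|u'\|^2$ is within $d$ of its mean over the multiples of $R^h$ in $[0,M)$.

A number $m\in[0,M)\setminus E$ is *typical* if the leading $\lceil\sqrt d\,\rceil$ digits of its field $F$ are not all zero and, for every $h\in[0,h_0]$, both multiples $\tau$ of $R^h$ with $0\le m-\tau<2R^h$ are $h$-regular.

These numbers $\tau$ agree with $m$ on $G_1$ and $G_2$. By Hoeffding's inequality the two conditions for regularity fail with probabilities at most $e^{-\Omega(d)}$ and $6e^{-2d/R^4}$. As $R^4\le D^{2/5}$, the numbers that are not typical form a negligible set.

A vector of Euclidean norm at most $4\sqrt d$ has $\ell_1$-norm at most $4d$, and $\mathbb Z^d$ contains at most $2^d\binom{5d}{d}\le2^{6d}$ of these. We can thus colour $[0,R)^d$ greedily with $2^{6d}$ colours so that distinct points at distance at most $4\sqrt d$ have different colours. We also put
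$$W_0=[0,2lR],\qquad W_h=\{jR^h/2+i\mid 2l\le j\le6lR,\ 0\le i<l\}\quad(h\ge1).$$

**Definition 5.** A *descriptor* is a triple $\Delta=(h,\tau,\omega)$ with $h\in[0,h_0]$, $\tau$ an $h$-regular number and $\omega\in W_h$. Its *message* consists of $h$, $\omega$, the vector $\kappa\bmod2$ and the colour of $u$.

There are at most $2^{8d}$ messages. Assign distinct code sets $S_2$ of positions of $G_2$ to the messages. Assign distinct code sets $S_1$ of positions of $G_1$ to the possible contents of $G_2$. A descriptor then determines both $S_1$ and $S_2$.

Let $x(\Delta)$ be the number that has the digits of $\tau$ on $S_1\cup S_2$, zeros elsewhere in $G_1$ and $G_2$, and $u$ in $F$. The number $y(\Delta)=\tau-x(\Delta)$ has the remaining digits of $\tau$ in $G_1$ and $G_2$, and $u'$ in $F$. Write
$$\tau=g+g'+\tau^\circ,$$
where $g$ and $g'$ are the contributions of the field $G_1$ to $x(\Delta)$ and $y(\Delta)$.

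**Lemma 5.** Let $\Delta_i=(h_i,\tau_i,\omega_i)$, $i=1,2$, be descriptors, $s\in[0,R^{h_1})$ and $t\in[0,R^{h_2})$. Suppose that one of the following holds:

1. $x(\Delta_1)+s=x(\Delta_2)+t$.
2. $y(\Delta_1)+s=y(\Delta_2)+t$.
3. $m=x(\Delta_1)+s+y(\Delta_2)+t$ is typical.

Then $\Delta_1$ and $\Delta_2$ have the same $h$, $\omega$ and $\tau^\circ$. In case 3 there is a descriptor $\Delta$ with these values such that $x(\Delta)=x(\Delta_1)$ and $y(\Delta)=y(\Delta_2)$.

*Proof.* The numbers $s$ and $t$ only fill empty low digits of $F$. Suppose the code sets of the two descriptors in a field $G_i$ differ. By (3), at least $n_i/8$ positions belong to that of $\Delta_2$ but not to that of $\Delta_1$. At these positions both $x(\Delta_1)$ and $y(\Delta_2)$ have zeros. So $\tau_2$ has zeros there in case 1, and $\tau_1$ has zeros there in case 2. In case 3 the digits of $m$ there are $0$ or $1$, allowing for carries. Each conclusion contradicts regularity.

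Hence the descriptors have the same content of $G_2$ and the same message. It remains to compare $\kappa_1$ and $\kappa_2$, which have equal parities. In cases 1 and 2 we have $u_1=u_2$ or $u'_1=u'_2$, so they are equal.

In case 3 the sum $\tau=x(\Delta_1)+y(\Delta_2)$ is formed without carries, because the entries of $u_1$ and $u_2'$ are at most $R/2-1$ and $R/2$. It is a multiple of $R^h$ with $0\le m-\tau<2R^h$, so it is $h$-regular. Its field $F$ is $u_1+u'_2$. The parallelogram law gives
$$\|u_1-u'_2\|^2=2\|u_1\|^2+2\|u'_2\|^2-\|u_1+u'_2\|^2 .$$
Replacing the three squared norms by their means changes the right side by at most $5d$. It then becomes the mean of $\|u-u'\|^2$, which is at most $d$. Therefore $\|u_1-u_2\|\le\sqrt{6d}+\sqrt d<4\sqrt d$. The colours agree, so $u_1=u_2$ and $\kappa_1=\kappa_2$. The descriptor $\Delta=(h,\tau,\omega)$ is as required. □

### 5.3. Combining the Two Constructions

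**Lemma 6.** For $e\in\{0,\delta,-\delta\}$ there is a feasible family $K$ with
$$[0,M)v+[0,M]e\subseteq K_M\subseteq[0,M)v+[0,CM]e.$$

*Proof.* By reversing words and exchanging $a$ with $c$ we may assume $e\ne-\delta$. We have to generate vectors $mv+\theta\delta$. Lemma 2 takes care of all $m$ that are not typical.

*Small $\theta$.* Let $\Delta$ range over the descriptors and $s,t$ over $[0,R^h)$. Define a family over $\{a,b\}$ by taking the vectors with
$$\text{length } l(x(\Delta)+s)\quad\text{and $a$-entry }\ v_a\tau^\circ+(v_a+v_c)(g+s)+\omega .$$
Define a family over $\{b,c\}$ by taking the vectors with
$$\text{length } l(y(\Delta)+t)\quad\text{and $c$-entry }\ v_c\tau^\circ+(v_a+v_c)(g'+t)-\omega .$$

By cases 1 and 2 of Lemma 5, each family has at most one vector of each length. In $x(\Delta)+s$ and $y(\Delta)+t$ the leading $\lceil\sqrt d\,\rceil$ digits of $F$ are at most $R/2$. So each family has at most $(2/3)^{\sqrt d}M$ elements and is feasible by Lemma 2.

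Add the two families and restrict to the lengths $lm$ with $m$ typical. By case 3 of Lemma 5, the two summands come from a common descriptor, and $m=\tau+s+t$. The number $f(m)=v_ag'-v_cg$ is a multiple of $R^d$ and depends only on the fields $G_1$ and $G_2$ of $m$. So Lemma 4 lets us add $f(m)\delta$. The $a$-entry becomes $v_a\tau+(v_a+v_c)s+\omega$ and the $c$-entry becomes $v_c\tau+(v_a+v_c)t-\omega$. We have obtained exactly the vectors
$$mv+\theta\delta\qquad\text{with } m=\tau+s+t \text{ typical and }\theta=\omega+v_cs-v_at .$$

For $e=0$ we use only the descriptors with $h=\omega=0$, and the proof is complete.

For $e=\delta$ we use all descriptors. Then $0\le\theta=O(M)$. Fix a typical $m$. The level $h=0$ supplies all $\theta\in[0,2lR]$. For $h\ge1$, one of the two choices of $\tau$ leaves at least $R^h/2$ consecutive values for $s$. The corresponding values $v_cs-v_at$ lie in $(-lR^h,lR^h)$ and form a progression with difference $v_a+v_c<l$. Adding $W_h$ therefore covers $[2lR^h,2lR^{h+1}]$. Together the levels cover $[0,2lR^{h_0+1}]$.

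*Large $\theta$.* Put $v'=(v_a+v_c,v_b,0)$ and $v''=(0,v_b,v_a+v_c)$. Apply Lemma 1(3) to $v',v'',v''$ and translate by $-Mv''$. This gives a feasible family of vectors $sv'+tv''$ with $0\le s\le CM$ that contains all those with $s\in[0,M]$ and $t\in[-M,M]$.

Restrict to typical $m=s+t$ and apply Lemma 4 with $f(m)=v_aR^{h_0}(\lfloor m/R^{h_0}\rfloor+1)$. We obtain $mv+\theta\delta$ with
$$\theta=(v_a+v_c)s+f(m)-v_am,\qquad 0<f(m)-v_am\le lR^{h_0}.$$
The translates by $0,\delta,\dots,(l-1)\delta$ cover all $\theta\in[lR^{h_0},M]$ and contain only vectors with $0\le\theta=O(M)$. □

## 6. Generating All Semilinear Sets

**Theorem 7.** Every semilinear subset of $a^*b^*c^*$ is an LCFL, and the length sets can be chosen decidable. In particular this holds for $\{a^nb^nc^n\mid n\in\mathbb N\}$.

*Proof.* Every semilinear set is a finite union of linear sets with linearly independent periods ([5,13]). So let $L=v_0+\mathbb Nv_1+\dots+\mathbb Nv_r$ be such a set. A period with $b$-entry zero can be added at the end by the operation $L\mapsto\{u^twu'^t\}$. We may therefore assume that all periods have positive $b$-entry and that $r\ge1$.

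Extend the periods by integer vectors to a basis of $\mathbb Q^3$, and let $\Gamma$ be the lattice it generates. Since $\Gamma$ has finite index in $\mathbb Z^3$, the words in $v_0+\Gamma$ form a regular language. Its intersection with the cone
$$\widehat L=v_0+\mathbb R_{\ge0}v_1+\dots+\mathbb R_{\ge0}v_r$$
is $L$. Hence it suffices to cover $L$ by finitely many LCFLs contained in $\widehat L$. By symmetry we need only cover the points $v_0+\sum n_iv_i$ for which $n_1$ is the largest coefficient.

Put $v=v_1$. For $i\ge2$ we choose vectors $w_i=qv_i-q_iv$, with integers $q\ge1$ and $q_i\ge0$, and a feasible family $K$.

- If $v$ has a zero entry, take each $q_i/q$ as large as possible subject to $w_i\in\mathbb N^3$. Then each $w_i$ has a zero entry. Apply Lemma 1(3) to $v,w_2,\dots,w_r$.
- Otherwise choose the $w_i$ to have $b$-entry zero, and take $B$ as in Section 5. By independence, at most one $w_i$ is a multiple of $\delta$. Apply Lemma 6 with the corresponding $e=\pm\delta$, or with $e=0$ if there is none. Finitely many translates account for the factor between $w_i$ and $e$. The other $w_i$ have nonzero length and are added by Lemma 3.

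In both cases $K_M$ contains $[0,M)v+\sum_{i\ge2}[0,M]w_i$. Each of its vectors is a combination of $v,w_2,\dots,w_r$ with real coefficients between $0$ and $CM$.

Let $Q$ be a large constant. For all but finitely many of our points there is a scale with $QM\le n_1<QBM$. For $i\ge2$ write $n_i=n'_i+qt_i$ with $t_i\in[0,M)$, $n_i'\ge0$ and $n'_i\bmod qM<q$. Then write $n_1+\sum_{i\ge2}q_it_i=n'_1+t_1$ with $t_1\in[0,M)$ and $n'_1$ divisible by $M$. The point equals
$$o+t_1v+\sum_{i\ge2}t_iw_i,\qquad\text{where } o=v_0+\sum_in'_iv_i,$$
and so it lies in $o+K_M$.

Only $O(1)$ offsets $o$ occur for each $M$, and all have size $O(M)$. Since $n'_1\ge QM$, they are large enough for Lemma 1(3) in the first case and for Definition 3 in the second. The union of all sets $o+K_M$ is thus a finite union of LCFLs.

In a vector of $o+K_M$, the coefficients of $v_2,\dots,v_r$ are nonnegative and that of $v$ is at least $QM-CM\sum q_i\ge0$. So the union lies in $\widehat L$.

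All choices are effective, those of Lemma 2 by Note 2. □

**Note 3.** The theorem extends to $\{w_1^iw_2^jw_3^k\mid(i,j,k)\in X\}$ for any words $w_1,w_2,w_3$ and any semilinear $X$. We multiply the coordinates by the lengths of the three words and apply a letter-to-letter transducer.

## 7. Application to Pseudoknots

The simplest pseudoknot consists of two crossing stems. Marking the two strands of one stem by $a$ and $c$ and those of the other by $b$ and $d$ gives the language
$$L_\times=\{a^nb^mc^nd^m\mid n,m\ge1\}.$$
As in the interchange lemma [14], we will exchange subtrees with the same root symbol and the same length. The contradiction comes from considering many ratios $n/m$ at once.

**Theorem 8.** $L_\times$ is not an LCFL. Consequently, all semilinear subsets of $a_1^*\cdots a_k^*$ (with distinct letters) are LCFLs if and only if $k\le3$.

*Proof.* Suppose that $L_\times$ has a grammar. By introducing unrestricted auxiliary rules we may assume that every right-hand side is a terminal or consists of at most two intermediate symbols.

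Let $q$ be a power of two that is at least four times the number of intermediate symbols, and let $N$ be a large power of two. Fix a parse tree for each word with $N<n+m\le2N$. The *state* of a node is its symbol together with its length. At most $qN$ states of positive length occur, and subtrees with the same state may be exchanged.

The *fork* of a tree is the lowest node whose subword contains both $a$ and $d$. Its left child contains no $d$ and its right child contains no $a$. Let $\alpha$ be the number of $a$'s outside the fork. We make two observations.

- A word of $L_\times$ is determined by its length and the number of occurrences of any one letter. Exchanging left children of equal state preserves the length and the number of $d$'s, so it does not change the word. Hence the state of a left child determines its subword. The same holds for right children.
- The subword of a fork contains all $b$'s and $c$'s and so determines the whole word. Exchanging forks shows that forks of equal state have the same letters outside them. Hence the state of a fork determines $\alpha$ and $n+m$.

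Let $H\le N/4$ be a power of two such that $A=H^2/(16q^2N)\ge1$. There are $NH$ words with $H<n\le2H$. We bound the number of those with $\alpha<A$.

If the left child contains a $c$, its state determines $m$ and $n-\alpha$. This accounts for at most $qNA\le NH/4$ words.

Otherwise the right child contains all $c$'s. Let $R_n$ be the number of states of right children with exactly $n$ letters $c$. Let $L_n$ be the number of states of left children whose number of $a$'s lies in $(n-A,n]$. Then $\sum R_n\le qN$ and $\sum L_n\le AqN$. The states of the two children determine the word, and there are only $N$ words for each $n$. By the Cauchy–Schwarz inequality this case accounts for at most
$$\sum_n\min(N,L_nR_n)\le\sqrt N\sum_n\sqrt{L_nR_n}\le qN\sqrt{AN}=NH/4$$
words.

So at least $NH/2$ of the words have $\alpha\in[A,2H]$. A fork state fixes $n+m$ and therefore serves at most $H$ of them. Thus at least $N/2$ fork states have $\alpha\in[A,2H]$.

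Start with $H=N/4$ and repeatedly replace $H$ by $A/4$. The ratios $H/N$ obtained in this way do not depend on $N$, so for large $N$ we can complete $2q+1$ rounds. The intervals $[A,2H]$ are disjoint. This gives more than $qN$ states, a contradiction. The last claim follows with Theorem 7. □

**Note 4.** The proof uses only exchanges between equal states. It therefore also applies to grammars in the above binary form whose rules may depend on the lengths of both children. For such grammars, replacing the uniform division of lengths in [2] by arbitrary distributions still does not give $L_\times$.

## 8. Conclusions

Length-dependency raises the number of blocks on which all semilinear relations can be enforced from two to exactly three. It thereby reaches the standard example of a language that is not context-free, without reference to positions. Two crossing stems of arbitrary lengths remain out of reach.

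### 8.1. Scope of the Results

Our results concern the general model of [2]. If the lengths are grouped into finitely many intervals, as in the experiments there, only context-free languages arise, since the symbols can count up to the start of the last interval. The grammars constructed here are very large, and we make no claim about the quality of structure prediction.

### 8.2. Open Questions

We have not determined which semilinear sets with four or more blocks are LCFLs. In particular we leave $\{a^nb^nc^nd^n\}$ open. There one child of the fork contains a complete inner block and determines $n$, so the set of its lengths cannot be negligible as it is in Section 5. It would also be interesting to replace the random choice in Lemma 2 by simple explicit length sets.

## References

1. Knudsen, B.; Hein, J. RNA secondary structure prediction using stochastic context-free grammars and evolutionary history. *Bioinformatics* **1999**, *15*, 446–454.
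2. Weinberg, F.; Nebel, M.E. Applying length-dependent stochastic context-free grammars to RNA secondary structure prediction. *Algorithms* **2011**, *4*, 223–238.
3. Proctor, J.R.; Meyer, I.M. CoFold: Thermodynamic RNA structure prediction with a kinetic twist. arXiv:1207.6013, 2012.
4. Weinberg, F. Position-and-Length-Dependent Context-Free Grammars: A New Type of Restricted Rewriting. Ph.D. Thesis, Technische Universität Kaiserslautern, Germany, 2014.
5. Ginsburg, S.; Spanier, E.H. Bounded ALGOL-like languages. *Trans. Amer. Math. Soc.* **1964**, *113*, 333–368.
6. Fox, J.; Loh, P.-S. On a problem of Erdős and Rothschild on edges in triangles. *Combinatorica* **2012**, *32*, 619–628.
7. Alon, N.; Moitra, A.; Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* **2013**, *15*, 1575–1596.
8. Cohn, H.; Kleinberg, R.; Szegedy, B.; Umans, C. Group-theoretic algorithms for matrix multiplication. In *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*, 2005.
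9. Fischer, E.; Lehman, E.; Newman, I.; Raskhodnikova, S.; Rubinfeld, R.; Samorodnitsky, A. Monotonicity testing over general poset domains. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, 2002.
10. Fox, J.; Huang, H.; Sudakov, B. On graphs decomposable into induced matchings of linear sizes. *Bull. Lond. Math. Soc.* **2017**, *49*, 45–57.
11. Buhrman, H.; Cleve, R.; Koucký, M.; Loff, B.; Speelman, F. Computing with a full memory: Catalytic space. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014.
12. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **1963**, *58*, 13–30.
13. Ito, R. Every semilinear set is a finite union of disjoint linear sets. *J. Comput. Syst. Sci.* **1969**, *3*, 221–231.
14. Ogden, W.; Ross, R.J.; Winklmann, K. An "interchange lemma" for context-free languages. *SIAM J. Comput.* **1985**, *14*, 410–415.
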